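# Shapley Centrality of Threshold Cascades as a Mixture of PageRanks in Rapidly Mixing Networks with Small Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Formulae for Shapley value-based centrality are known for threshold games in which influence travels for a single round. We derive an approximate closed form for the complete cascade. Nodes draw their cutoffs independently from a common distribution, and a coalition is worth the expected number of nodes it eventually activates. The distribution must have a positive Lipschitz density on $[0,1]$, a density below one at zero, and some mass above one.

We prove that the Shapley value of every node is, up to a small relative error, an explicit mixture of its PageRank scores. The mixture depends only on the cutoff distribution. If adoption responds gradually to seeding, this holds in every network whose normalised weights are $o(1/\log^3 n)$. Our main theorem also allows tipping points, in rapidly mixing networks with small weights and no dominant hubs. These include undirected graphs with mixing time $\tau$ and $\deg_{\min}^2/\deg_{\max}\gg\tau^{16}\log^{20}n$. There, the nodes gained at a tipping point are credited in proportion to eigenvector centrality. The formula can be evaluated by a single power iteration.

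## 1. Introduction

Centrality measures rank the nodes of a network by importance. PageRank and eigenvector centrality do so recursively: a node matters if nodes that matter depend on it. Game-theoretic centrality starts instead from groups. It assigns each coalition of nodes a value, such as the size of its sphere of influence, and scores each node by its Shapley value.

Michalak, Aadithya, Szczepański, Ravindran, and Jennings (2013) made this approach practical by deriving formulae for five such games. In two of them, $g_2$ and $g_5$, a node is influenced when its ties to the coalition reach a cutoff. Both are motivated by the threshold model of Granovetter (1978), but both stop after one round, so influenced nodes never influence anyone else. Their paper closes by asking for games that correspond to other known centralities, or to whole families of them.

The later rounds change the problem considerably. Suppose that most people adopt a product once about half of their contacts have done so, and that seeds are added in random order. At first, each seed brings in few further adopters. Then the population *tips*, and a tiny increase in seeding wins a constant fraction of the network. Much of a node's Shapley value comes from the rare orders in which it arrives at just that moment. A law of large numbers locates the jump, but it does not say who receives the credit.

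In this paper we determine that division in networks with small weights. Cutoffs are drawn independently from a common distribution $F$ that is *admissible* (Section 3). We show that

$$SV\;\approx\; n\int_0^1 PR_{\alpha(x)}\,dx ,$$

where $PR_\alpha$ is PageRank with damping factor $\alpha$, and $PR_1$ is the eigenvector centrality of the normalised weight matrix. The variable $x$ is the fraction of adopters. If Granovetter's mean-field model can come to rest at $x$, then $\alpha(x)=(1-x)F'(x)/(1-F(x))$. If the model jumps over $x$, then $\alpha(x)=1$.

| Cutoff distribution | Network | Relative error at every node | Operations |
|---|---|---|---|
| admissible and gradual | any, with weights at most $\delta$ | $O(\delta^{1/2}\log^{3/2}n)$ | $O(\lvert E\rvert\log n)$ |
| admissible, tipping allowed | $\delta$-diffuse, mixing in time $\tau$ | $O(\tau^4\delta^{1/4}\log^5 n)$ | $O(\lvert E\rvert\,\tau\log n)$ |

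Table 1: Summary of results. Constants depend only on $F$, and each error bound applies once it is below one.

Our contributions are the following.

- For gradual distributions, we prove the formula in *every network with small weights*, whatever its hubs or communities (Theorem 1).
- Our main result extends it to *distributions with tipping points*, in diffuse, rapidly mixing networks (Theorem 2). The network need not be random, and the tipping points may be multiple or degenerate.
- Conversely, in networks with sufficiently small weights, *every finite mixture of PageRanks* with damping factors in $(0,1)$ is approximately the normalised Shapley value of such a cascade (Corollary 1).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 derives the formula. Section 5 relates it to standard centralities, and Section 6 concludes.

## 2. Related Literature

Tarkowski, Szczepański, Michalak, Harrenstein, and Wooldridge (2018) extended the formulae of Michalak et al. (2013) to a general framework for semivalues. For cascades of several rounds, the closest work is by Chen and Teng (2017). They axiomatised the Shapley value of influence spread and gave a sampling algorithm for triggering models. Those models are submodular, whereas our games need not be. Shen, Gilad, and Roy (2026) proved that a related attribution problem for independent cascades is #P-hard from two rounds onwards.

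Links between influence and walks are well known in linear models. Ballester, Calvó-Armengol, and Zenou (2006) obtained Bonacich centrality in games with linear best responses. For uniform cutoffs, Venkatramanan and Kumar (2010) expanded influence over self-avoiding paths and compared it with PageRank. Our proof of Theorem 1 extends their expansion. Mixtures of PageRanks have been proposed as rankings in their own right (see Baeza-Yates, Boldi, & Castillo, 2006). Skibski, Michalak, and Rahwan (2018) showed that any centrality arises from some game, whereas here the game is a standard model of diffusion.

Mean-field limits of threshold cascades are known on random graphs (e.g., Como, Rossi, & Fagnani, 2016). They describe the size of a cascade, rather than marginal contributions to it.

Finally, our result is related to the theory of large games. Its smooth part has the form of the diagonal formula of Aumann and Shapley (1974). The classical discontinuous case is weighted voting, where Neyman (1982) proved that the values of small players approach their weights in $\ell_1$. Theorem 2 is an analogue for a discontinuity produced by feedback, with an eigenvector in the role of the weights.

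## 3. Preliminaries and Notation

A *network* is a set $V$ of $n$ nodes with a non-negative matrix $W$, where $w_{uv}$ is the weight that $u$ places on $v$. Rows sum to one and $w_{uu}=0$. The edge set $E$ consists of the pairs of positive weight. In an undirected graph, $w_{uv}=1/\deg(u)$ for adjacent $u,v$. We write $w^v$ for column $v$ of $W$, and set

$$d_k=(W^{\top})^k\mathbf 1,\qquad PR_\alpha=\frac{1-\alpha}{n}\sum_{k\ge0}\alpha^k d_k\quad(0\le\alpha<1).$$

The entries of each $d_k$ sum to $n$.

The network *mixes in time* $\tau$ if it has a positive stationary distribution $\pi$ with $|W^\tau(u,v)-\pi_v|\le\pi_v/2$ for all $u,v$. We then put $PR_1=\pi$. The usual submultiplicativity gives

$$|W^k(u,v)-\pi_v|\le 2^{-\lfloor k/\tau\rfloor}\pi_v\qquad(k\ge\tau).\tag{1}$$

Such a network is *$\delta$-diffuse* if, for all $u,v$,

$$w_{uv}\le\delta,\qquad \pi_uw_{uv}/\pi_v\le\delta,\qquad \sum_z w_{zv}^2\le\delta .$$

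An undirected graph meets these three conditions with $\delta=\deg_{\max}/\deg_{\min}^2$.

A distribution function $F$ is *admissible* if $F(0)=0$, $F(1)<1$, and on $[0,1]$ it has a positive Lipschitz density $f$ with $f(0)<1$. Cutoffs above one are never reached. We may therefore continue $f$ exponentially beyond one, so that $\log f$ is Lipschitz on $[0,\infty)$.

Let the cutoffs $\theta_u$ be independent with law $F$. The cascade from a coalition $S$ ends in the smallest set $A\supseteq S$ that contains every $u$ with $\sum_{v\in A}w_{uv}\ge\theta_u$. The *cascade game* is $\nu(S)=\mathbb E|A|$. Fixing the cutoffs and stopping after one round would give the game $g_5$.

We use Owen's (1972) expression for the Shapley value:

$$SV_v=\int_0^1 g_v(p)\,dp,\qquad g_v(p)=\mathbb E\big[\nu(S_p\cup\{v\})-\nu(S_p)\big],\tag{2}$$

where $S_p$ contains each node other than $v$ independently with probability $p$. By efficiency, $\sum_vSV_v=n$.

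Besides Hoeffding's inequality, we need the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent, centred $n\times n$ matrices with $\|Z_i\|\le b$, and let both $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $\sigma^2$. Then

$$\Pr\Big[\big\|\textstyle\sum Z_i\big\|\ge t\Big]\le 2n\exp\Big(-\dfrac{t^2/2}{\sigma^2+bt/3}\Big).$$

Throughout, the positive constants $C,c$, and those implicit in $O(\cdot)$, depend only on $F$. Inequalities between vectors are entrywise.

## 4. The Shapley Value of the Cascade Game

### 4.1 The Formula and the Algorithm

In Granovetter's model with a fraction $p$ of seeds, the fraction of adopters is the least fixed point of $\Phi_p(x)=p+(1-p)F(x)$. For $x\in[0,1]$, define

$$P(x)=\frac{x-F(x)}{1-F(x)},\qquad \mu(x)=\frac{(1-x)f(x)}{1-F(x)} .$$

Direct calculation gives

$$\Phi_p(x)-x=(1-F(x))(p-P(x)),\qquad P'(x)=\frac{1-\mu(x)}{1-F(x)}.\tag{3}$$

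Thus the least fixed point is $a(p)=\min\{x:P(x)\ge p\}$, and $\Phi_p'(a(p))=\mu(a(p))$. We extend $a$ by $0$ for $p<0$ and by $1$ for $p>1$.

Call $x$ a *resting level* if $P(x)>P(x')$ for all $x'\in[0,x)$. These are exactly the values of $a$, and they satisfy $\mu(x)\le1$. Put $\alpha(x)=\mu(x)$ at resting levels and $\alpha(x)=1$ elsewhere. The function $P$ maps the resting levels bijectively onto $[0,1]$, so (3) gives

$$c_k:=\int_0^1(1-\alpha(x))\alpha(x)^k\,dx=\int_0^1\big(1-F(a(p))\big)\,\mu(a(p))^k\,dp .\tag{4}$$

Let $c_\infty=1-\sum_kc_k$, which is the measure of $\{x:\alpha(x)=1\}$. Our formula is

$$\varphi=n\int_0^1PR_{\alpha(x)}\,dx=\sum_{k\ge0}c_kd_k+c_\infty\,n\pi .\tag{5}$$

We call $F$ *gradual* if $\max\mu<1$. In that case $a$ is Lipschitz and $c_\infty=0$, so $\pi$ is not needed. If $\mu$ exceeds one somewhere, then $a$ jumps and $c_\infty>0$. An example is a normal law with mean $1/2$ and small variance, conditioned to be positive.

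**Theorem 1.** *For every gradual admissible $F$ there is a constant $C$ with the following property. If all weights are at most $\delta$ and $\varepsilon=C\delta^{1/2}\log^{3/2}n\le1$, then $|SV_v-\varphi_v|\le\varepsilon\varphi_v$ for every node $v$.*

**Theorem 2.** *For every admissible $F$ there is a constant $C$ with the following property. If a $\delta$-diffuse network mixes in time $\tau$ and $\varepsilon=C\tau^4\delta^{1/4}\log^5n\le1$, then $|SV_v-\varphi_v|\le\varepsilon\varphi_v$ for every node $v$.*

The formula is easy to read in an undirected graph. Its one-step term is $d_1(v)=\sum_{u\sim v}1/\deg(u)$, which rewards having poorly connected neighbours, much as the formula for $g_1$ does. Its tipping term is proportional to $\pi_v$, and hence to the degree of $v$ itself.

---

**Algorithm 1:** Approximating the Shapley value of the cascade game

**Input:** Network $W$, integer $K$, coefficients $c_0,\dots,c_{K-1}$ from (4)
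**Output:** Approximate Shapley values of all nodes

$d=\mathbf 1$; $\;\mathrm{SV}=\mathbf 0$; $\;\mathit{rest}=1$;
**for** $k=0$ **to** $K-1$ **do**
  $\mathrm{SV}\mathrel{+}=c_k\,d$; $\;\mathit{rest}\mathrel{-}=c_k$; $\;d=W^\top d$;
**end**
**return** $\mathrm{SV}+\mathit{rest}\cdot d$;

---

The coefficients do not depend on the network, and the algorithm uses $O(K|E|)$ arithmetic operations. Its output is within $n(\max\mu)^K$ of $\varphi$ in the gradual case. In the mixing case it is within $2n\,2^{-\lfloor K/\tau\rfloor}$, by (1). Since $\varphi_v\ge c_0>0$, this gives the running times in Table 1.

### 4.2 Marginal Contributions

Put $\eta=\sqrt{\delta\log n}$. Because the constant in each theorem can be enlarged, we may assume that $\varepsilon/C$, and hence $\eta$, is below any constant we need. As $\delta\ge1/n$, the network is then large.

"With high probability" will mean with failure probability at most $n^{-50}$. Constants in concentration bounds are chosen large enough to allow the union bounds we take. Exceptional events contribute $O(n^{-10})$ to the expectations below, and we absorb these terms into the stated errors.

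Fix $p\in(0,1)$. A seed behaves like a node with a negative cutoff. We can therefore replace the random coalition by independent cutoffs with density

$$\rho(x)=\begin{cases}(1-p)f(x)&x\ge0,\\ (1-p)f(0)\exp\big((1-p)f(0)x/p\big)&x<0.\end{cases}$$

Their distribution function $\Phi$ equals $\Phi_p$ on $[0,\infty)$. On that half-line, $\rho$ is bounded and Lipschitz, uniformly in $p$.

A *system* $(R,s)$ consists of a set $R$ of removed nodes and a vector $s\ge0$ of external inputs. Given $A\subseteq V\setminus R$, the *input* of a node $z\in V$ is $s_z+\sum_{v\in A}w_{zv}$. The set $A$ is *closed* if it contains every $z\notin R$ whose input is at least $\theta_z$. Let $A(R,s)$ be the smallest closed set and $y(R,s)$ its input vector. The system is *small* if $\delta|R|+\|s\|_\infty\le\eta$.

For $v\notin R$, define

$$Y_v=y_v(R\cup\{v\},s),\qquad B_v=1+|A(R\cup\{v\},s+w^v)|-|A(R\cup\{v\},s)|,\qquad b_v=\mathbb EB_v .$$

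Neither $Y_v$ nor $B_v$ depends on $\theta_v$, and $1\le B_v\le n$. By minimality of closed sets,

$$A(R,s)=\begin{cases}A(R\cup\{v\},s)&\text{if }\theta_v>Y_v,\\ \{v\}\cup A(R\cup\{v\},s+w^v)&\text{otherwise.}\end{cases}\tag{6}$$

When no system is named, it is $(\emptyset,0)$. Equation (6) then gives

$$g_v(p)=\mathbb E\big[(1-F(Y_v))B_v\big].\tag{7}$$

We first need to know how the active set grows when inputs are raised continuously. The answer is an analogue of Russo's (1981) formula for pivotal sites.

**Proposition 1.** *Let $r\ge0$ be a vector, and write $A_\lambda=A(R,s+\lambda r)$ and $y_\lambda=y(R,s+\lambda r)$. For every bounded measurable $\psi$ and every $t>0$,*

$$\mathbb E\sum_{0<\lambda\le t}\psi(y_{\lambda-})\big(|A_\lambda|-|A_{\lambda-}|\big)=\int_0^t\sum_{u\notin R}r_u\,\mathbb E\Big[\psi\big(y(R\cup\{u\},s+\lambda r)\big)\rho(Y_u)B_u\Big]d\lambda,$$

*where $Y_u$ and $B_u$ refer to the system $(R,s+\lambda r)$.*

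*Proof.* The map $\lambda\mapsto A_\lambda$ is an increasing, right-continuous step function. At each jump, the input of some inactive node $u$ with $r_u>0$ rises continuously to $\theta_u$. We say that $u$ starts the jump. This node is almost surely unique, because cutoffs have densities and there are finitely many possible active sets.

Fix all cutoffs except $\theta_u$. As a function of $\lambda$, $Y_u$ is increasing. It is affine with slope $r_u$ between the finitely many jumps of $A(R\cup\{u\},s+\lambda r)$. Almost surely, $\theta_u$ avoids its one-sided limits at those jumps. By (6), $u$ then starts a jump at $\lambda$ exactly when $\theta_u=Y_u$. That jump has size $B_u$ and starts from the inputs $y(R\cup\{u\},s+\lambda r)$. Changing variables from $\theta_u$ to $\lambda$ and summing over $u$ proves the claim. $\square$

Next we locate the inputs. Since $\sum_vw_{zv}^2\le\delta$, Hoeffding's inequality at $n$ quantiles of $\Phi$ shows that, with high probability,

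$$\Big|\sum_vw_{zv}\mathbf 1[\theta_v\le x]-\Phi(x)\Big|=O(\eta)\quad\text{for all }z\in V,\ x\in\mathbb R.\tag{8}$$

**Proposition 2.** *If (8) holds, the inputs of every small system satisfy*

$$\Phi(y_{\min})\le y_{\min}+O(\eta),\qquad \Phi(x)\ge x-O(\eta)\quad(0\le x\le y_{\max}).\tag{9}$$

*In particular, they all lie in $[a(p-C\eta),\,a(p+C\eta)+\eta]$.*

*Proof.* Every node outside $R$ with cutoff at most $y_{\min}$ is active, so (8) gives the first inequality. Now suppose that $\Phi(x)<x-C\eta$ with $C$ large. Then $\{v\notin R:\theta_v\le x\}$ has all inputs below $x$. It is therefore closed, and $y_{\max}<x$. This gives the second inequality.

The last claim follows from (3), since $1-F\ge1-F(1)>0$ on $[0,1]$ and no input exceeds $1+\eta$. $\square$

### 4.3 Gradual Cascades: $\max\mu<1$

*Proof of Theorem 1.* Apply Proposition 1 with $v$ removed, $r=w^v$, $t=1$ and $\psi=1$. This gives

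$$b_v(R,s)=1+\sum_{u\notin R\cup\{v\}}w_{uv}\int_0^1\mathbb E[\rho(Y_u)B_u]\,d\lambda,\tag{10}$$

where the integrand refers to $(R\cup\{v\},s+\lambda w^v)$.

Let $\gamma=\max\mu<1$ and $m=\mu(a(p))$. Both $a$ and $\log f$ are Lipschitz. By Proposition 2, with high probability $\rho(Y_u)=(1+O(\eta))m$ whenever the system defining $Y_u$ is small.

Choose $K=O(\log n)$ with $\gamma^K\le n^{-12}$, and iterate (10) $K$ times. All systems that occur are small, since $K\delta=O(\eta^2)$. The remainder is $O(\gamma^Kn\,d_K(v))=O(n^{-10})$. Hence

$$b_v=(1+O(K\eta))\sum_{k<K}m^k\tilde d_k(v),$$

where $\tilde d_k(v)$ sums $\prod_{i=1}^kw_{v_iv_{i-1}}$ over sequences of *distinct* nodes $v=v_0,\dots,v_k$.

The same sum over all sequences is $d_k(v)$. A sequence with a repetition arises from a shorter one by inserting a closed walk of some length $j\ge1$, and $W^j(z,z)\le\delta$. So, for $k<K$,

$$0\le d_k(v)-\tilde d_k(v)\le K\delta\sum_{j=1}^kd_{k-j}(v).$$

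Multiplying by $m^k$ and summing, we see that replacing $\tilde d_k$ by $d_k$ costs a relative error $O(K\delta)$. The terms with $k\ge K$ are negligible. By (7),

$$g_v(p)=(1+O(K\eta))\big(1-F(a(p))\big)\sum_{k\ge0}\mu(a(p))^kd_k(v).$$

Integrating over $p$ and using (4) completes the proof. $\square$

### 4.4 Cascades That May Tip: $\max\mu\ge1$

Near a tipping point the preceding series no longer converges. We will instead relate the marginal contribution of a node to those of its neighbours *in the same system*, and then use mixing.

Assume the hypotheses of Theorem 2 and put $\zeta=\sqrt\eta$. In Propositions 3–6, we take $p\ge2\zeta$. The first of them shows that one part of the network does not tip without the rest.

**Proposition 3.** *For each fixed small system, with high probability, $y_{\max}-y_{\min}\le\zeta$ and $\rho(y_z)\le1+O(\zeta)$ for all $z$.*

*Proof. Step 1: reduction to a critical level.* By (9), $y_{\min}\ge p-O(\eta)\ge\zeta$. Compare (9) at $y_{\min}$ and at $y_{\min}-\zeta$. Taylor's formula and $\eta=\zeta^2$ give $\rho(y_{\min})\le1+O(\zeta)$. So the second claim follows from the first.

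If $y_{\max}>y_{\min}+\zeta$, comparison at $y_{\min}+\zeta$ also gives $\rho(y_{\min})\ge1-O(\zeta)$. The largest multiple $x$ of $\eta$ with $x\le y_{\min}$ then satisfies

$$|\Phi(x)-x|\le C\eta,\qquad|\rho(x)-1|\le C\zeta.\tag{11}$$

There are only $O(n)$ multiples of $\eta$ in $[0,2]$, so we may fix one satisfying (11). Put $q=1-\Phi(x)$. On $[x,x+\zeta]$, the hazard rate $\rho/(1-\Phi)=f/(1-F)$ equals $(1+O(\zeta))/q$. This rate is bounded, so $q\ge c$.

Starting from $\Delta=0$, iterate the following monotone map until it stabilises:

$$\Delta_z\leftarrow\operatorname{clip}\Big(s_z+\sum_{v\notin R}w_{zv}\mathbf 1[\theta_v\le x+\Delta_v]-x\Big).\tag{12}$$

Here clip is the projection onto $[0,\zeta]$.

Suppose that $x\le y_{\min}<x+\eta$ and $y_{\max}>y_{\min}+\zeta$. By induction, $x+\Delta_z\le y_z$ for all $z$, so $\min\Delta\le\eta$. Also $\max\Delta=\zeta$, since otherwise $\{v\notin R:\theta_v\le x+\Delta_v\}$ would be closed with all inputs below $x+\zeta$. It therefore suffices to prove that, with high probability,

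$$\operatorname{osc}\Delta:=\max\Delta-\min\Delta\le\zeta/2 .$$

*Step 2: an approximate linear equation.* Condition on the set of nodes with $\theta_v>x$. For these nodes, put

$$X_v(t)=\mathbf 1[\theta_v\le x+t],\qquad H_v(t)=\int_x^{\min(x+t,\theta_v)}\frac{f}{1-F}.$$

For all other nodes, set both to zero. The total accumulated hazard is a standard exponential variable, so $\exp(\xi_vX_v(t)-(e^{\xi_v}-1)H_v(t))$ is a martingale in $t$ for each real $\xi_v$.

These martingales are independent. Each round of (12) advances them to times determined by earlier observations. Their product at the final times $\Delta_v$ therefore has mean one.

Write $X_v,H_v$ for the final values, and take $\xi_v=\pm w_{zv}\sqrt{\log n/\delta}$. Then $|\xi_v|\le1$, $H_v\le1$ and $\sum_v\xi_v^2\le\log n$. Since $e^\xi-1-\xi\le\xi^2$ for $|\xi|\le1$, Markov's inequality gives, with high probability,

$$\sum_vw_{zv}(X_v-H_v)=O(\eta)\quad\text{for all }z.$$

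Let $D$ be diagonal with $D_{vv}=\mathbf 1[\theta_v>x]/q$. We have $H_v=D_{vv}\Delta_v+O(\zeta^2)+O(\zeta)X_v$. By (8), $\sum_vw_{zv}X_v=O(\zeta)$ and $WD\mathbf 1=\mathbf 1+O(\eta)$.

By (8) and (11), the argument of clip in (12) is thus $(WD\Delta)_z+O(\zeta^2)$. This is within $O(\zeta^2)$ of $[0,\zeta]$, so entrywise

$$\Delta=WD\Delta+O(\zeta^2).\tag{13}$$

*Step 3: the random matrix $WD$ mixes.* We now drop the conditioning and use norms in $L^2(\pi)$. In an orthonormal basis, $W$ has entries $w_{uv}\sqrt{\pi_u/\pi_v}$ and norm one. By diffuseness, each row and each column of this matrix has squared length at most $\delta$.

The matrix $W(D-I)W$ is a sum of independent, centred terms. Term $v$ is $D_{vv}-1$ times the product of column $v$ and row $v$. Each term has norm $O(\delta)$. The two variance matrices are bounded by $O(\delta)WW^*$ and $O(\delta)W^*W$. Matrix Bernstein gives $\|W(D-I)W\|=O(\eta)$ with high probability.

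Put $U_k=(WD)^kW$. Then $U_1-W^2=W(D-I)W$, and

$$U_k-WU_{k-1}=W(D-I)W\,D\,U_{k-2}\qquad(k\ge2).$$

By induction, $\|U_k-W^{k+1}\|=O(k\eta)$ as long as $k\eta$ is small.

Let $\Pi$ be the projection onto constants. By (1), there is $t=O(\tau)$ with $t\ge\tau$ and $\|U_{t-1}-\Pi\|\le q/4$. For $M=(WD)^t=U_{t-1}D$, it follows that $\operatorname{sd}(M\phi)\le\|\phi\|/4$ for every vector $\phi$. Here sd is the standard deviation under $\pi$.

We have $\|M\|=O(1)$, and the row sums of $M$ are $1+O(\tau\eta)$. Normalising the rows gives a stochastic matrix $\bar M$ with $\operatorname{sd}(\bar M\phi)\le\|\phi\|/2$. As $\bar M$ fixes constants, it halves standard deviations. Moreover, $\bar M(u,v)\le4q^{-t}\pi_v$. Hence, for some $j=O(\tau)$,

$$\operatorname{osc}(\bar M^{j+1}\Delta)\le8q^{-t}2^{-j}\zeta\le\zeta/4 .$$

Finally, (13) gives $\Delta=\bar M\Delta+O(\tau\zeta^2)$. Therefore $\operatorname{osc}\Delta\le\zeta/4+O(\tau^2\zeta^2)\le\zeta/2$. $\square$

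The next proposition says that the influence of one node barely changes the law of the cutoffs. Its error is essentially multiplicative, which makes it useful for rare events.

**Proposition 4.** *Fix $v$ and $t\in[0,2]$. Let $\kappa:\mathbb R\to[0,1]$ be non-increasing, piecewise linear and $(1/\zeta)$-Lipschitz. Put $(T\theta)_z=\theta_z-tw_{zv}\kappa(\theta_z)$. If $0\le Z\le n^2$, then*

$$\mathbb EZ(T\theta)=(1+O(\zeta))\,\mathbb EZ(\theta)+O(n^{-20}).$$

*Proof.* Each coordinate map $T_z$ is an increasing bijection. Changing variables gives $\mathbb EZ(\theta)=\mathbb E[Z(T\theta)\Lambda]$, where

$$\Lambda=\prod_z\Lambda_z,\qquad\Lambda_z=\frac{\rho(T_z\theta_z)\,T_z'(\theta_z)}{\rho(\theta_z)} .$$

The factors are independent with mean one. Since $p\ge2\zeta$, the function $\log\rho$ is $O(1/\zeta)$-Lipschitz. So $|\log\Lambda_z|=O(w_{zv}/\zeta)$, and hence $\mathbb E\log\Lambda_z=O(w_{zv}^2/\zeta^2)$.

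Recall that $\sum_zw_{zv}^2\le\delta$. Hoeffding's inequality gives $\log\Lambda=O(\eta/\zeta)=O(\zeta)$ with high probability. Also $\mathbb E\Lambda^2=O(1)$, so Cauchy–Schwarz bounds the contribution of the exceptional event. $\square$

Now fix $v$, remove it, and turn its influence on continuously. For $0\le\lambda\le2$, write

$$A(\lambda)=A(\{v\},\lambda w^v),\qquad N(\lambda)=|A(\lambda)|,\qquad Y(\lambda)=y_v(\{v\},\lambda w^v).$$

Thus $Y_v=Y(0)$ and $B_v=1+N(1)-N(0)$. Increasing $\lambda$ by one has the same effect on $N$ and $Y$ as lowering the cutoffs by $w^v$. Proposition 4 with $\kappa=1$ therefore gives $\mathbb E[N(2)-N(0)]=O(b_v)$.

A single jump of this process may be very large. However, little of the expected growth comes *after* the input has already moved appreciably.

**Proposition 5.** $\displaystyle\mathbb E\int_{(0,2]}\big(Y(\lambda-)-Y(0)\big)\,dN(\lambda)=O(\zeta b_v).$

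*Proof.* Let $m(\lambda)$ be the least input at $\lambda$. Apply Proposition 1 with $\psi$ the indicator that two inputs differ by more than $\zeta$. By Proposition 3, the jumps with $Y(\lambda-)>m(\lambda-)+\zeta$ have negligible expected total size.

For each multiple $x$ of $\zeta$ in $[0,2]$, put

$$Z_x=\int_{(0,2]}\mathbf 1[x\le m(\lambda-)<x+\zeta]\,dN(\lambda).$$

Let $G_x$ be the event that some input at $\lambda=0$ is at least $x-3\zeta$. Take $T$ from Proposition 4 with $t=2$, where $\kappa$ is one below $x-2\zeta$, zero above $x-\zeta$, and linear in between. We make two observations.

- If $m(\lambda)\ge x-\zeta$, every node whose cutoff $T$ lowers is already in $A(\lambda)$. So $T$ leaves $A(\lambda)$ unchanged. Every jump counted by $Z_x(\theta)$ is therefore also counted by $Z_x(T\theta)$.
- Suppose that $T\theta\notin G_x$, and let $A'$ be the active set for $T\theta$ at $\lambda=0$. Its inputs stay below $x-2\zeta$ after adding $2w^v$, and in that range $T$ subtracts exactly $2w^v$. Thus $A'$ is closed for $\theta$ at $\lambda=2$, which forces $Z_x(\theta)=0$.

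Together, these give $Z_x(\theta)\le(Z_x\mathbf 1_{G_x})(T\theta)$. Proposition 4 now yields

$$\mathbb E[Z_x\mathbf 1_{G_x^c}]\le O(\zeta)\,\mathbb EZ_x+O(n^{-20}).$$

On $G_x$, Proposition 3 gives $Y(0)\ge x-4\zeta$ outside an exceptional event. Apart from the negligible jumps above, the integrand is then at most $6\zeta$ on the jumps counted by $Z_x$. It is at most one in all cases. Summing over $x$ and using $\sum_xZ_x=N(2)-N(0)$ finishes the proof. $\square$

We can now derive the recursion. For a function $\chi$, let $\beta_v[\chi]=\mathbb E[\chi(Y_v)B_v]$.

**Proposition 6.** *If $\chi:[0,\infty)\to[0,1]$ is $L$-Lipschitz with $L\ge1$, then*

$$\beta_v[\chi]=\mathbb E\chi(Y_v)+\sum_uw_{uv}\beta_u[\rho\chi]+O(L\zeta)\Big(b_v+\sum_uw_{uv}b_u\Big).$$

*Proof.* Consider the systems $(\emptyset,\lambda w^v)$ for $0\le\lambda\le1$, in which $v$ is *not* removed. Weight the size of each jump in $(0,1]$ by the value of $\chi$ at the input of $v$ just before it. Let $Q$ be the sum of these weighted sizes. We evaluate $\mathbb EQ$ in two ways.

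First, use Proposition 1. Proposition 4, with $\kappa=1$, removes the external input from each term. Proposition 3 then replaces the input of $v$ by that of $u$. We obtain

$$\mathbb EQ=\sum_uw_{uv}\big(\beta_u[\rho\chi]+O(L\zeta)b_u\big).\tag{14}$$

Second, by (6), the active set at $\lambda$ is $A(\lambda)$ if $\theta_v>Y(\lambda)$, and $\{v\}\cup A(\lambda+1)$ otherwise. Let $Q_1$ and $Q_2$ be the integrals of $\chi(Y(\lambda-))\,dN(\lambda)$ over $(0,1]$ and $(1,2]$. There are three cases.

- If $\theta_v>Y(1)$, then $Q=Q_1$.
- If $\theta_v\le Y(0)$, then $Q=Q_2$.
- Otherwise, let $\sigma\in(0,1]$ be the first time with $Y(\sigma)\ge\theta_v$. Both $Q$ and $Q_1$ include the integral over $(0,\sigma]$, so $|Q-Q_1|\le1+N(2)-N(\sigma)$.

The cutoff $\theta_v$ has bounded density and is independent of $N$ and $Y$. Averaged over $\theta_v$, the error in the third case is at most

$$C\big(Y(1)-Y(0)\big)+C\int_{(0,2]}\big(Y(\lambda-)-Y(0)\big)\,dN(\lambda).$$

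Since $Y(1)-Y(0)\le\delta B_v$, Proposition 5 gives

$$\mathbb EQ=\mathbb E\big[(1-\Phi(Y(0)))Q_1+\Phi(Y(0))Q_2\big]+O(\zeta b_v).$$

By Proposition 5 again, this equals, up to $O(L\zeta b_v)$,

$$\mathbb E\big[((1-\Phi)\chi)(Y(0))\,(N(1)-N(0))\big]+\mathbb E\big[(\Phi\chi)(Y(1))\,(N(2)-N(1))\big].$$

Proposition 4 shifts the times in the second term back by one, at cost $O(\zeta b_v)$. The two terms then sum to $\beta_v[\chi]-\mathbb E\chi(Y_v)$. Comparing with (14) proves the claim. $\square$

It remains to iterate this recursion until the walk has mixed. Efficiency will then determine the coefficient of $\pi$.

*Proof of Theorem 2.* By Theorem 1, we may assume that $\max\mu\ge1$. Let $K=\tau\lceil10\log_2n\rceil$, and put

$$h=\sum_{k<K}d_k+Kn\pi,\qquad\|\phi\|_h=\max_v|\phi_v|/h_v .$$

By (1), $(W^\top)^jh\le3h$ for every $j\ge0$. Also $h\ge\mathbf 1$ and $\sum_vh_v=2Kn$.

*Few seeds.* Let $p\le2\zeta$. Since $P'(0)>0$, Proposition 2 shows that all inputs of small systems are $O(\zeta)$ with high probability. As $f(0)<1$, the value of $\rho$ at these inputs is at most a constant $\gamma<1$. Iterating (10) as in Section 4.3 gives

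$$g(p)\le C\sum_k\gamma^kd_k\le Ch .$$

This range of $p$ contributes $O(\zeta)h$ to $SV$.

*The main range.* Let $p\ge2\zeta$ and $\chi_k=(1-F)\min(\rho,1)^k$. For $k\le K$, this function is $O(K)$-Lipschitz. Propositions 3 and 6 give

$$\beta[\chi_k]=\big(\mathbb E\chi_k(Y_v)\big)_{v\in V}+W^\top\beta[\chi_{k+1}]+O(K\zeta)(b+W^\top b).$$

Put $\omega(p)=a(p+C\eta)-a(p-C\eta)+2\eta$. By Proposition 2, $\mathbb E\chi_k(Y_v)=\chi_k(a(p))+O(K\omega(p))$. Monotonicity of $a$ gives $\int_0^1\omega=O(\eta)$.

By (7), $g(p)=\beta[\chi_0]$. Iterating $K$ times and applying (1) to the last term yields

$$g(p)=\sum_{k<K}\chi_k(a(p))\,d_k+r(p)\,\pi+O\big(K^2(\omega(p)+\zeta\|b\|_h)\big)h,\tag{15}$$

where $r(p)=\sum_u\beta_u[\chi_K]$. We have $0\le r(p)\le\sum_ug_u(p)$, so $\int_{2\zeta}^1r\le n$.

To bound $b$, note that (7) gives $b\le g(p)/(1-F(1))$. Since $K^2\zeta$ is small, (15) implies

$$\|b\|_h\le C\big(1+r(p)/n+K^2\omega(p)\big).$$

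The integral of the right-hand side is $O(1)$. Integrating (15), using (4), and adding the range $p\le2\zeta$, we obtain

$$SV=\sum_{k<K}c_kd_k+\bar r\,\pi+O(K^2\zeta)\,h$$

for a scalar $\bar r$. Summing over the nodes, efficiency gives $\bar r=n(1-\sum_{k<K}c_k)+O(K^3\zeta n)$. Now $Kn\pi\le h$, and $d_k=(1+O(n^{-10}))n\pi$ for $k\ge K$. Hence

$$|SV-\varphi|\le CK^2\zeta\,h.\tag{16}$$

*Relative error.* Let $x^*$ be the first point with $\mu(x^*)=1$. All smaller levels are resting levels. Put $\epsilon_0=1-f(0)=1-\mu(0)$. Since $\mu$ is Lipschitz, the levels $x<x^*$ with

$$\epsilon_0/(2K)\le1-\mu(x)\le\epsilon_0/K$$

have measure at least $c/K$. At each of them,

$$nPR_{\alpha(x)}\ge\frac cK\sum_{k<2K}d_k\ge\frac{c}{2K}\,h .$$

Thus $\varphi\ge ch/K^2$. By (16), the relative error is $O(K^4\zeta)=O(\tau^4\delta^{1/4}\log^5n)$. $\square$

## 5. Standard Centralities as Shapley Values

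Formula (5) can be read backwards, to find a cutoff distribution that produces a given centrality.

**Corollary 1.** *Let $\varepsilon\in(0,1)$.*

*(a) Let $\Psi=\sum_it_iPR_{\alpha_i}$ be a fixed finite convex combination, with all $t_i>0$ and $\alpha_i\in(0,1)$. There is an admissible $F$ such that $|SV_v/n-\Psi_v|\le\varepsilon\Psi_v$ at every node of every network whose weights are at most $c/\log^3n$. Here $c>0$ depends on the combination and on $\varepsilon$.*

*(b) There is an admissible $F$ such that $\|SV/n-\pi\|_1\le2\varepsilon$ in every network to which Theorem 2 applies with error at most $\varepsilon$.*

*Proof.* (a) Let $\bar\alpha=\max\alpha_i$. For small $\sigma>0$, choose disjoint closed intervals in $[0,1)$ of lengths $(1-\sigma)t_i$. Choose a positive Lipschitz function $H$ on $[0,1]$ such that $(1-x)H(x)$ equals $\alpha_i$ on interval $i$ and never exceeds $\bar\alpha$.

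Then $F(x)=1-\exp(-\int_0^xH)$ is admissible and gradual, with $\mu(x)=(1-x)H(x)$. For $\alpha\le\bar\alpha$ we have $PR_\alpha\le PR_{\bar\alpha}/(1-\bar\alpha)$. Hence

$$(1-\sigma)\Psi\le\frac\varphi n\le\Big(1+\frac{\sigma}{(1-\bar\alpha)\min t_i}\Big)\Psi .$$

Take $\sigma$ small and apply Theorem 1.

(b) Choose an admissible $F$ with $F(\varepsilon/4)\ge1-\varepsilon/4$. Then $P<0$ on $(\varepsilon/4,1-\varepsilon/4)$, so $c_\infty\ge1-\varepsilon/2$. Thus $\|\varphi/n-\pi\|_1\le\varepsilon$, and Theorem 2 gives the claim. $\square$

For a single damping factor $\alpha$, we can take $H(x)=\alpha/\max(1-x,\sigma)$ in (a). This is the law $F(x)=1-(1-x)^\alpha$, modified near $x=1$.

Finally, some dependence on mixing is necessary in Theorem 2. Take two groups of $n/2$ nodes. Each node in the first group spreads weight $t$ evenly over the second group, and each node in the second spreads weight $2t$ evenly over the first. The remaining weight is spread evenly over the other members of a node's own group.

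This network is $O(1/n)$-diffuse, and $n\pi_v=4/3$ in the first group. As $t\to0$, continuity and symmetry give $SV_v\to1$. Yet $\varphi_v\to1+c_\infty/3$ in the first group. So the formula fails by a constant factor whenever $c_\infty>0$.

## 6. Conclusions and Future Work

For admissible random cutoffs in diffuse, rapidly mixing networks, the Shapley value of a complete threshold cascade is approximately a mixture of PageRanks. Gradual adoption contributes damping factors below one, and tipping contributes eigenvector centrality. If the distribution is gradual, small weights are the only requirement on the network. Within these classes, we thus obtain a family of games that corresponds to a family of standard centralities, as Michalak et al. (2013) proposed.

The results are asymptotic. We have not optimised the exponents or tested the formula on data, and the bounds say nothing about graphs of bounded degree. It would be useful to remove the restriction on hubs from Theorem 2, and to treat $f(0)\ge1$, where very few seeds may start a global cascade. Fixed cutoffs, and distributions that vary between nodes, also remain open.
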